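# A parity proof of the convex hull descriptions for neuron pairs in binarized neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two neurons of a binarized neural network that share an even number of binary inputs and have weights ±1 and no bias. For each of their four possible output pairs, Lubczyk and Neto described the convex hull of the inputs producing it. We give a short proof of their result. A single parity argument covers the four polytopes, without total unimodularity or any other integrality theorem. It also applies to an odd number of inputs and to arbitrary biases. We then recover polynomial-time separation over the convex hull of the input/output vectors of the pair.

**Keywords:** Binarized neural network · Convex hull · Disjunctive programming

## 1 Introduction

Binarized neural networks (BNNs) restrict weights and activations to two values, which makes them cheap to store and to evaluate [6]. Certifying that their predictions withstand small perturbations of the input is a discrete optimization problem. Integer programming methods for this problem benefit from tight relaxations of small parts of the network.

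Lubczyk and Neto [9] studied the part formed by two neurons of the same layer. Their main polyhedral result [9, Proposition 1] is a complete description of the four polytopes obtained by fixing both outputs. This paper provides

- a self-contained proof of these four descriptions, through one argument that works for any two sign neurons with common binary inputs and weights ±1,
- for completeness, the deduction of the separation result [9, Proposition 2].

Section 2 gives the setting and discusses earlier work. The proofs are in Section 3, and Section 4 concludes.

## 2 Neuron pairs in BNNs

### 2.1 Description of a neuron pair

Write $\mathbb B=\{-1,1\}$ and $[n]=\{1,\dots,n\}$, and let $\boldsymbol e_i$ be the $i$-th unit vector. Set $\operatorname{sign}(x)=1$ for $x\ge 0$ and $\operatorname{sign}(x)=-1$ for $x<0$. A neuron with weight vector $\boldsymbol w\in\mathbb B^n$ maps an input $\boldsymbol y\in\mathbb B^n$ to $\operatorname{sign}(\boldsymbol w^\top\boldsymbol y)$.

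Take two neurons with the same inputs, whose weights agree in exactly $k$ positions, $0\le k\le n$. After reordering the inputs and negating some of them, their weighted sums are $a+b$ and $a-b$, where

$$a=a(\boldsymbol y)=\sum_{i=1}^k y_i,\qquad b=b(\boldsymbol y)=\sum_{i=k+1}^n y_i .$$

The pair is therefore represented by the set

$$S_2=\{(\boldsymbol y,t_1,t_2)\in\mathbb B^{n+2}\colon\ t_1=\operatorname{sign}(a+b),\ t_2=\operatorname{sign}(a-b)\}.$$

Inequalities valid for $\operatorname{conv}(S_2)$ can serve as cutting planes when verifying a network that contains the pair.

### 2.2 Related work

Khalil et al. [7] formulated the search for adversarial inputs of a BNN as a mixed integer linear program. Han and Gómez [5] described the convex hull associated with one neuron, and Kim and Luedtke [8] extended that description to neurons with biases.

The closest work is [9], which contains the only proof of Proposition 1 below that we know of. That proof treats one of the four polytopes and leaves the others to analogy. It divides the extreme points into four subcases. In each, a totally unimodular subsystem shows that the entries lie in $\{-1,0,1\}$. Zero entries are then excluded by parity and by perturbations along $\boldsymbol e_p-\boldsymbol e_q$. We borrow these last two ideas. Our point is that, applied to the slacks of the constraints, they exclude all entries in $(-1,1)$ directly. The unimodular subsystems are then unnecessary, and the argument no longer depends on the outputs or on the parity of $k$.

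In 0/1 variables, the extra inequality in each description is a $\{0,\frac12\}$-Chvátal–Gomory cut in the sense of Caprara and Fischetti [2]. That one round of Chvátal–Gomory cuts suffices also follows from a theorem of Edmonds and Johnson [3] on integer matrices whose columns have absolute sum at most two (see [4]). That theorem rests on the description of the matching polytope, and we do not use it. The separation procedure of §3.3 is the standard one of disjunctive programming [1], also used in [9].

## 3 Parity based view of neuron pairs

We first treat two inequalities with coefficients ±1. We then read off the four descriptions and turn to separation.

### 3.1 Convexification of two inequalities

Let $g_1,g_2$ be affine functions on $\mathbb R^n$ in which every variable has coefficient ±1, and whose values on $\mathbb B^n$ are even integers. Their mean is an integer on $\mathbb B^n$, and negating one entry changes it by $0$ or $\pm2$. So the mean has a constant parity $\delta\in\{0,1\}$ on $\mathbb B^n$. Put

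$$g_3=\frac{g_1+g_2}{2}-\delta .$$

All three functions take even values on $\mathbb B^n$, and their variables have coefficients in $\{-1,0,1\}$.

**Theorem 1.** *For such $g_1,g_2,g_3$, the convex hull of $X=\{\boldsymbol y\in\mathbb B^n\colon g_1(\boldsymbol y)\ge0,\ g_2(\boldsymbol y)\ge 0\}$ is*

$$P=\{\boldsymbol y\in[-1,1]^n\colon\ g_j(\boldsymbol y)\ge0\ \text{ for } j=1,2,3\}.$$

*Proof.* On $X$, the value of $g_3$ is even and at least $-1$, hence nonnegative. Thus $X=P\cap\mathbb B^n$, and it remains to show that every extreme point $\hat{\boldsymbol y}$ of the polytope $P$ lies in $\mathbb B^n$.

Suppose that $F=\{i\in[n]\colon|\hat y_i|<1\}$ is nonempty. Call $g_j$ *tight* if $g_j(\hat{\boldsymbol y})=0$, and observe:

$$\text{if exactly one variable indexed by } F \text{ occurs in } g_j, \text{ then } g_j \text{ is not tight.}\tag{$*$}$$

Indeed, setting that variable to $-1$ and to $1$ gives two consecutive even values of $g_j$, and $g_j(\hat{\boldsymbol y})$ lies strictly between them.

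By exchanging $g_1$ and $g_2$ and negating variables if needed, we may assume that $g_1(\hat{\boldsymbol y})\le g_2(\hat{\boldsymbol y})$ and that every variable has coefficient $1$ in $g_1$. There are then two types of indices: the coefficients of $y_i$ in $(g_1,g_2,g_3)$ are either $(1,1,1)$ or $(1,-1,0)$. So one of the following cases applies. In each, we give a direction $\boldsymbol d\neq\boldsymbol 0$, supported in $F$, along which all tight functions are constant.

- $F=\{p\}$. By $(*)$, $y_p$ occurs in no tight function. Take $\boldsymbol d=\boldsymbol e_p$.
- $F$ contains distinct indices $p,q$ of the same type. Take $\boldsymbol d=\boldsymbol e_p-\boldsymbol e_q$.
- $F=\{p,q\}$ with $p,q$ of different types. By $(*)$, $0<g_3(\hat{\boldsymbol y})\le g_2(\hat{\boldsymbol y})$, so only $g_1$ can be tight. Take $\boldsymbol d=\boldsymbol e_p-\boldsymbol e_q$.

Then $\hat{\boldsymbol y}\pm\epsilon\boldsymbol d\in P$ for small $\epsilon>0$, which contradicts the extremality of $\hat{\boldsymbol y}$. □

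### 3.2 Complete descriptions for fixed outputs

Partition $S_2$ into $Z_{++},Z_{+-},Z_{-+},Z_{--}$ according to the signs of $t_1$ and $t_2$. These are the four sets considered in [9].

**Proposition 1** ([9, Proposition 1])**.** *Let $n$ be even and $0\le k\le n$. With $\boldsymbol y$ ranging over $[-1,1]^n$,*

$$
\begin{aligned}
\operatorname{conv}(Z_{++})&=\{(\boldsymbol y,1,1)\colon\ a+b\ge0,\ \ a-b\ge0,\ \ a\ge1\text{ if } k \text{ is odd}\},\\
\operatorname{conv}(Z_{+-})&=\{(\boldsymbol y,1,-1)\colon\ a+b\ge0,\ \ a-b\le-2,\ \ b\ge2\text{ if } k \text{ is even}\},\\
\operatorname{conv}(Z_{-+})&=\{(\boldsymbol y,-1,1)\colon\ a+b\le-2,\ \ a-b\ge0,\ \ b\le-2\text{ if } k \text{ is even}\},\\
\operatorname{conv}(Z_{--})&=\{(\boldsymbol y,-1,-1)\colon\ a+b\le-2,\ \ a-b\le-2,\ \ a\le-3\text{ if } k\ge 3 \text{ is odd}\}.
\end{aligned}
$$

*Proof.* On $\mathbb B^n$ we have $a\equiv b\equiv k\pmod 2$. Hence $a\pm b$ is even, and it is negative exactly when it is at most $-2$. The inputs producing a given output pair are therefore those with $g_1\ge0$ and $g_2\ge0$, for the functions in Table 1, and Theorem 1 applies.

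**Table 1.** The four instances of Theorem 1.

| Set | $g_1$ | $g_2$ | $(g_1+g_2)/2$ | $\delta=1$ iff | $g_3\ge0$ when $\delta=1$ |
|---|---|---|---|---|---|
| $Z_{++}$ | $a+b$ | $a-b$ | $a$ | $k$ odd | $a\ge1$ |
| $Z_{+-}$ | $a+b$ | $-a+b-2$ | $b-1$ | $k$ even | $b\ge2$ |
| $Z_{-+}$ | $-a-b-2$ | $a-b$ | $-b-1$ | $k$ even | $b\le-2$ |
| $Z_{--}$ | $-a-b-2$ | $-a+b-2$ | $-a-2$ | $k$ odd | $a\le-3$ |

When $\delta=0$, the inequality $g_3\ge0$ follows from the other two and can be dropped. It can also be dropped for $Z_{--}$ when $k=1$: the other two give $y_1\le-2$, so the polytope is already empty. □

*Remark 1.* Theorem 1 also covers any $n$ and any two neurons $\operatorname{sign}(\boldsymbol w_j^\top\boldsymbol y+\beta_j)$, $j=1,2$, with $\boldsymbol w_j\in\mathbb B^n$ and $\beta_j\in\mathbb R$. Let $\theta_j$ be the least integer with $\theta_j\ge-\beta_j$ and $\theta_j\equiv n\pmod2$. For a prescribed output $t_j\in\mathbb B$, take

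$$g_j(\boldsymbol y)=t_j(\boldsymbol w_j^\top\boldsymbol y-\theta_j+1)-1.$$

On $\mathbb B^n$ this function takes even values, and it is nonnegative exactly when neuron $j$ outputs $t_j$.

### 3.3 Separation over $\operatorname{conv}(S_2)$

Given a rational point $\hat{\boldsymbol x}\in\mathbb R^{n+2}$, we must either confirm that it lies in $\operatorname{conv}(S_2)$ or return a valid inequality that it violates. We use two textbook facts [10].

1. (Farkas' lemma.) An inequality $\boldsymbol c^\top\boldsymbol x\le\gamma$ is valid for a nonempty polyhedron $\{\boldsymbol x\colon\boldsymbol A\boldsymbol x\le\boldsymbol h\}$ if and only if some $\boldsymbol\alpha\ge\boldsymbol0$ satisfies $\boldsymbol A^\top\boldsymbol\alpha=\boldsymbol c$ and $\boldsymbol h^\top\boldsymbol\alpha\le\gamma$.
2. (Khachiyan's theorem.) A rational system of linear inequalities can be solved, or shown to be infeasible, in polynomial time.

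**Proposition 2** ([9, Proposition 2])**.** *For even $n$ and $0\le k\le n$, separation over $\operatorname{conv}(S_2)$ takes time polynomial in $n$ and the encoding length of $\hat{\boldsymbol x}$.*

*Proof.* Use the second fact to discard the empty polytopes among the four of Proposition 1. Write the others as $\{\boldsymbol x\colon\boldsymbol A_i\boldsymbol x\le\boldsymbol h_i\}$ for $i\in[\ell]$, where $\ell\le4$. Each system has $O(n)$ rows and integer entries of absolute value at most $3$.

An inequality is valid for $\operatorname{conv}(S_2)$ exactly when it is valid for each of these polytopes. By Farkas' lemma, the valid inequalities $\boldsymbol c^\top\boldsymbol x\le\gamma$ violated by $\hat{\boldsymbol x}$ are, up to positive scaling, those given by the solutions of

$$\boldsymbol c^\top\hat{\boldsymbol x}-\gamma=1,\qquad \boldsymbol A_i^\top\boldsymbol\alpha_i=\boldsymbol c,\quad \boldsymbol h_i^\top\boldsymbol\alpha_i\le\gamma,\quad\boldsymbol\alpha_i\ge\boldsymbol0\quad(i\in[\ell]).$$

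This system has $O(n)$ variables and constraints, so it can be solved in polynomial time. A solution gives a separating inequality, and infeasibility means that $\hat{\boldsymbol x}\in\operatorname{conv}(S_2)$. □

## 4 Conclusion

The four descriptions of Lubczyk and Neto are instances of one rule: average the two slacks and round down to an even value. The parity observation $(*)$, together with the directions $\boldsymbol e_p$ and $\boldsymbol e_p-\boldsymbol e_q$, shows that no further inequality is needed. The argument relies on there being only two types of variables, so it does not cover zero weights or three or more neurons. We have not revisited the families of facets of $\operatorname{conv}(S_2)$ studied in [9, §3.4].
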